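# Rates of strong uniform consistency under an arbitrary design, and the critical dimension for design-adaptive regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression function from a Hölder ball of known order $\beta$, under sub-Gaussian errors, when the covariate has an arbitrary distribution $\mu$ on a cube of $\mathbb R^d$. If $\mu$ is known, a modulus of continuity gives the order of the Gaussian minimax risk at each point. With $n/\log n$ in place of $n$, it also gives a rate of strong uniform consistency. We prove that one estimator can attain this uniform rate for every $\mu$, without knowing $\mu$, if and only if $\beta\le1$ or $d\le2\beta+1$. In all other cases, every estimator loses a power of $n$, along a subsequence, at some fixed design. More generally, if $n^a$ covariates are observed, $a\ge1$, and $n$ of them carry a response, the condition becomes $\beta\le1$ or $d\le2a\beta+1$. The upper bounds also hold for derivatives.

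*Key words:* nonparametric regression, design adaptation, derivative estimation, strong uniform consistency, rate of convergence, modulus of continuity, unlabelled data.

## 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$. The law $\mu$ of $X$ is called the design, and $m(x)=\mathbb E[Y\mid X=x]$. At time $n\ge3$ we observe
$$X_1,\dots,X_N\quad\text{and}\quad Y_1,\dots,Y_n,\qquad N=N(n)\ge n .$$
Ordinary regression is the case $N=n$. By convention, $N=\infty$ means that $\mu$ is known.

Fix $\beta>0$, and let $p$ be the largest integer strictly smaller than $\beta$. Let $\Sigma$ be the set of $g\in C^p(\mathbb R^d)$ such that, for all $x,y$,
$$\|D^lg(x)\|\le1\quad(0\le l\le p),\qquad \|D^pg(x)-D^pg(y)\|\le|x-y|^{\beta-p},$$
where $\|\cdot\|$ is the operator norm of a multilinear form. This is the unit ball of a Banach space $(C^\beta,\|\cdot\|_\beta)$. We assume:

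(F.1) $\mu$ is a Borel probability measure on $I=[-1,1]^d$;

(F.2) $m\in\Sigma$;

(F.3) $\mathbb E[e^{t(Y-m(X))}\mid X]\le e^{t^2/2}$ for all $t\in\mathbb R$.

Lower bounds are proved in a special case of (F.3):

(F.4) $Y-m(X)$ is standard normal and independent of $X$.

Throughout, $k$ is a multi-index with $|k|\le p$, and $\varepsilon_n=(\log n/n)^{1/2}$. The positive constants $c,C,C_1,\dots$ depend only on $d$ and $\beta$, and on $a$ when $N=\lfloor n^a\rfloor$. They never depend on $\mu$.

For a probability measure $\nu$ on $I$, define the modulus
$$\omega_\nu^{(k)}(x,\varepsilon)=\sup\Big\{\partial^kg(x):\ g\in\Sigma,\ \int g^2\,d\nu\le\varepsilon^2\Big\},\tag{1.1}$$
and write $\omega_\nu=\omega_\nu^{(0)}$. It is nondecreasing in $\varepsilon$. Multiplying test functions by constants shows that
$$\omega_\nu^{(k)}(x,\lambda\varepsilon)\le\lambda\,\omega_\nu^{(k)}(x,\varepsilon)\quad(\lambda\ge1),\qquad \omega_\nu^{(k)}(x,\varepsilon)\ge c\,\varepsilon\quad(\varepsilon\le1).\tag{1.2}$$

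**Remark 1.1** *If $\mu$ has a density bounded above and away from zero near $x$, then (1.1) has order $\varepsilon^{2(\beta-|k|)/(2\beta+d)}$, which gives the rates of Stone [23]. However, (F.1) requires no density, and allows atoms and singular parts of any geometry. Outside the support of $\mu$ the function $m$ is not identified, and (1.1) does not tend to zero with $\varepsilon$.*

We now define the estimators. Let $\mu_N$ be the empirical measure of $X_1,\dots,X_N$, with $\mu_\infty=\mu$. For $w\in L^2(\mu_N)$ and $x\in I$, put
$$B_x(w)=\sup_{g\in\Sigma}\Big|\int wg\,d\mu_N-\partial^kg(x)\Big| .$$
Let $w_{x,\varepsilon}$ be the unique minimizer of the strictly convex criterion
$$B_x(w)^2+\varepsilon^2\int w^2\,d\mu_N.\tag{1.3}$$
For finite $N$, uniqueness implies that the weights $w_{x,\varepsilon}(X_i)$ depend continuously on $X_1,\dots,X_N$. Fix a grid of at most $n^{C_0}$ points of $I$ such that the grid point $\bar x$ nearest to any $x\in I$ satisfies $|x-\bar x|^{\beta-p}\le1/n$. Set
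$$\hat m^{(k)}_{n,N}(x;\varepsilon)=\frac1n\sum_{i=1}^nw_{\bar x,\varepsilon}(X_i)\,Y_i.\tag{1.4}$$
For finite $N$ this estimator does not involve $\mu$.

**Remark 1.2** *Local least squares weights minimize a weighted sum of squares subject to exact reproduction of polynomials. Criterion (1.3) replaces that constraint by the worst-case bias. For $N=n$ this is the minimax linear construction of Sacks and Ylvisaker [21] and Donoho [5]; see also Armstrong and Kolesár [1]. The use of the modulus (1.1) follows Donoho and Liu [6].*

Blondin [4], building on Einmahl and Mason [9], found the exact almost sure uniform fluctuations of local polynomial estimators when the design has a positive continuous density; see also [7]. His reason for preferring these estimators to the Nadaraya–Watson estimator is the property that Fan [10] named *design adaptivity*: they work about as well as if the design were known. Related properties have been established for vanishing densities on the line by Gaïffas [12, 13], for unknown manifolds by Bickel and Li [3], and for Lipschitz functions and locally homogeneous designs by Kpotufe [16].

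Such results support the view that knowledge of $\mu$ does not improve rates under smoothness assumptions alone (Lafferty and Wasserman [17]). Gains from unlabelled data are usually derived from an assumption that ties $m$ to $\mu$, as in [18, 22].

We ask whether design adaptivity can hold for all designs at once, for any estimator. The answer depends on the dimension. In ordinary regression with $\beta>1$, the critical dimension is $2\beta+1$. Beyond it, adaptation requires $n^{(d-1)/(2\beta)}$ covariates, in the sense that this exponent suffices and no smaller one does.

Section 2 states the upper bounds. Section 3 gives the converse and the resulting characterization. All proofs are in Section 4.

## 2. Rates of strong uniform consistency for the regression function and its derivatives

We begin with the benchmark. Under (F.4), let
$$R_n^{(k)}(\mu,x)=\inf_T\sup_{m\in\Sigma}\mathbb E|T-\partial^km(x)|,$$
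where $T$ ranges over all estimators, including those that use $\mu$. The first theorem follows the lines of [5, 6].

**Theorem 2.1** *Let $d$ and $\beta$ be arbitrary, and assume (F.1). For all $x\in I$,*
$$c\,\omega_\mu^{(k)}(x,n^{-1/2})\le R_n^{(k)}(\mu,x)\le C\,\omega_\mu^{(k)}(x,n^{-1/2}).\tag{2.1}$$
*Under (F.1–3), almost surely,*
$$\limsup_{n\to\infty}\ \sup_{x\in I}\frac{|\hat m^{(k)}_{n,\infty}(x;\varepsilon_n)-\partial^km(x)|}{\omega_\mu^{(k)}(x,\varepsilon_n)}\le C.\tag{2.2}$$

By (1.2), the uniform rate in (2.2) exceeds the pointwise minimax risk by a factor of order at most $\sqrt{\log n}$. The logarithm in $\varepsilon_n$ is already needed for the uniform minimax rate under regular designs [23].

To treat an unknown design, put
$$d_*=\begin{cases}0,&\beta\le1,\\ d-1,&\beta>1,\end{cases}\qquad\qquad v_N=\begin{cases}N^{-1},&d_*<2\beta,\\ N^{-1}\log N,&d_*=2\beta,\\ N^{-2\beta/d_*},&d_*>2\beta.\end{cases}$$

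**Theorem 2.2** *Assume (F.1–3) and $n\le N<\infty$. For all $x\in I$,*
$$\mathbb E\big|\hat m^{(k)}_{n,N}(x;n^{-1/2})-\partial^km(x)\big|\le C\,\omega_\mu^{(k)}\big(x,(n^{-1}+v_N)^{1/2}\big).\tag{2.3}$$
*With probability at least $1-3n^{-2}$, and hence almost surely for all large $n$,*
$$\sup_{x\in I}\frac{|\hat m^{(k)}_{n,N}(x;\varepsilon_n)-\partial^km(x)|}{\omega_\mu^{(k)}\big(x,(\varepsilon_n^2+v_N)^{1/2}\big)}\le C.\tag{2.4}$$

**Remark 2.1** *A natural approach to (2.3) is to insert the population weights into the empirical criterion, as Hirshberg and Wager [14] do. This requires $\Sigma$ to be a Donsker class, that is, $d<2\beta$. Our argument gains one dimension. Only functions with a nonvanishing derivative of some order matter in (1.1), and they need to be described accurately only near their zeros, which have dimension at most $d-1$.*

## 3. The critical dimension for design adaptation

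From now on $N=\lfloor n^a\rfloor$ with a fixed $a\ge1$. An estimator is *design-free* if it is a measurable function of $X_1,\dots,X_N,Y_1,\dots,Y_n$ that does not depend on $\mu$. It may depend on $d$, $\beta$ and $a$.

The next theorem shows that no further gain in dimension is possible. It covers, in particular, local polynomial estimators with any data-driven degree, kernel and bandwidth.

**Theorem 3.1** *Assume (F.4), $\beta>1$ and $d>2a\beta+1$. Put $\alpha=\min(\beta-1,1)$ and*
$$\gamma=\frac{\alpha\,(d-1-2a\beta)}{2\beta(d-1)+2\alpha(2\beta+d-1)}>0.\tag{3.1}$$
*Let $(T_n)$ be any sequence of design-free estimators of $m(0)$.*

*(i) For every large $n$ there are a design $\mu$ on $I$ and $m\in\Sigma$ such that*
$$\mathbb E|T_n-m(0)|\ge c\,n^\gamma\,\omega_\mu(0,n^{-1/2}).$$

*(ii) There are a design $\mu$ on $I$, whose support contains $0$, and $m\in\Sigma$, neither depending on $n$, such that with probability at least $1/2$,*
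$$\limsup_{n\to\infty}\ n^{-\gamma'}\,\frac{|T_n-m(0)|}{\omega_\mu(0,\varepsilon_n)}=\infty\qquad\text{for all }\gamma'<\gamma.$$

Together, Theorems 2.2 and 3.1 give our main result.

**Theorem 3.2** *The following statements are equivalent.*

*(a) There are design-free estimators $\hat m_n$ such that, whenever (F.1–3) hold,*
$$\sup_{x\in I}\frac{|\hat m_n(x)-m(x)|}{\omega_\mu(x,\varepsilon_n)}=O(1)\quad\text{almost surely.}$$

*(b) $\beta\le1$ or $d\le2a\beta+1$.*

*Under (b), the estimators $\hat m^{(k)}_{n,N}(\cdot\,;\varepsilon_n)$ satisfy the bound (2.2) for every $|k|\le p$.*

The pointwise cost of not knowing the design is measured, under (F.4), by
$$\Pi_n=\inf_{T\text{ design-free}}\ \sup_\mu\ \frac{\sup_{m\in\Sigma}\mathbb E|T-m(0)|}{R_n^{(0)}(\mu,0)}.$$

**Corollary 3.1** *If (b) holds, then $\Pi_n=O(1)$, except possibly when $a=1$, $\beta>1$ and $d=2\beta+1$, in which case $\Pi_n=O(\sqrt{\log n})$. If (b) fails, then for large $n$,*
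$$c\,n^\gamma\le\Pi_n\le C\,n^{1/2-a\beta/(d-1)}.$$

For example, take $\beta=2$, the smoothness associated with local linear fitting. Ordinary regression can be made design-adaptive, in the sense of (a), exactly when $d\le5$. For $d=6$ the cost is at least of order $n^{1/38}$. It disappears with $n^{5/4}$ covariates, and with no smaller power of $n$.

**Remark 3.1** *1) The proof of Theorem 3.1 embeds a treatment-effect problem in two nearby parallel hyperplanes, with the design playing the part of the propensity score. Robins and Ritov [19] showed that a known propensity score can change attainable rates. Our mixture over many sparsely visited sites is in the spirit of Robins et al. [20].*

*2) We do not determine the exact exponent of $\Pi_n$ when (b) fails, or whether the logarithm in the exceptional case of Corollary 3.1 is needed. The positive results concern (1.4); we do not claim them for classical local polynomial estimators.*

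## 4. Proofs

The upper bounds rest on the following comparison of the empirical and population moduli.

**Theorem 4.1** *Assume (F.1) and $3\le N<\infty$. There is a random variable $\xi\ge0$, determined by $\mu$ and $\mu_N$, with $\mathbb P(\xi>u)\le e^{-u}$ for $u\ge0$, such that for all $x\in I$, $|k|\le p$ and $\varepsilon>0$,*
$$\omega^{(k)}_{\mu_N}(x,\varepsilon)\le C\,\omega_\mu^{(k)}\big(x,(\varepsilon^2+v_N+\xi/N)^{1/2}\big).$$

### 4.1. Level sets of functions with a nonvanishing derivative

We use Taylor's formula in the following form. If $D^pg$ has $(\beta-p)$-Hölder constant at most $1$ on a convex set, then the expansion of $D^lg(z)$ about $y$, to order $p-l$, has remainder of norm at most $|z-y|^{\beta-l}$.

For a symmetric form $T$, write $T[v]=T[v,\dots,v]$. There are a finite set $\mathcal V$ of unit vectors and a constant $\kappa\in(0,1]$ such that, for any two symmetric forms $T,T'$ of orders at most $p$, some $v\in\mathcal V$ satisfies
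$$|T[v]|\ge\kappa\|T\|\quad\text{and}\quad|T'[v]|\ge\kappa\|T'\|.\tag{4.1}$$
Indeed, take the directions of the points of $\{1,\dots,2p+1\}^d$. If $T,T'\ne0$, then $T[v]T'[v]$ is a nonzero homogeneous polynomial of degree at most $2p$, so it does not vanish on the whole of this grid. Compactness gives $\kappa$.

Fix $\vartheta\in(0,1)$ with $3\vartheta^{\beta-p}\le\kappa/2$, and put $A=2(8\sqrt d/\vartheta)^\beta$. Let $\mathcal G$ be the class of $C^p$ functions $G$ on $[-2,2]^d$ such that:

(G.1) $\|D^lG\|\le A$ for $0\le l\le p$, and $D^pG$ has $(\beta-p)$-Hölder constant at most $1$;

(G.2) for some $q\in\{0,\dots,p\}$ and some symmetric form $T$ of order $q$ with $\|T\|\ge1$, we have $\|D^qG-T\|\le\kappa\|T\|/2$ everywhere.

In particular $\|D^qG\|\ge1/2$ everywhere. Put $U=[-1,1)^d$ and $\tau_j=2^{-j\beta}$. A half-open dyadic cube of side $2^{-j}$ in $U$, $j\ge0$, is *active* if it meets $\{|G|\le\tau_j\}$. The parent of an active cube is active.

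**Lemma 1** *For $G\in\mathcal G$, there are at most $C2^{jd_*}$ active cubes of side $2^{-j}$.*

This is a quantitative form of the fact that zeros of finite order lie on hypersurfaces; compare Bär [2].

**Proof.** Let $t=2^{-j}$. We may assume $t\le t_0$ for a small constant $t_0$. If $q=0$, then $|G|\ge1/2$ and no cube is active. This covers $\beta\le1$. Suppose now that $q\ge1$.

Take $y\in U$ with $|G(y)|\le t^\beta$, and put $b_l=\|D^lG(y)\|$ and $M=8(p+1)/\kappa$. Consider the radii $\rho=tM^{3i}$, $0\le i\le(p+1)^2$. The ratio of two nonzero terms $b_l\rho^l$ and $b_{l'}\rho^{l'}$, $l\ne l'$, lies in $[1/M,M]$ for at most one of these radii. So we can choose one of the radii $\rho$, and an index $s$, such that
$$b_l\rho^l\le b_s\rho^s/M\qquad(l\ne s).$$
If $t_0$ is small enough, then $\rho\le1$ and
$$b_s\rho^s\ge\rho^q/2>\max(M\rho^\beta,A\rho^{q+1}).$$
Since $b_0\le\rho^\beta$ and $b_l\le A$, it follows that $1\le s\le q$.

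Choose $v\in\mathcal V$ satisfying (4.1) for $T$ and $D^sG(y)$, and let $F=\partial_v^{s-1}G$. Then $|\nabla F(y)|\le b_s$ and $|\nabla F(y)\cdot v|\ge\kappa b_s$. For $|z-y|\le\rho$, Taylor's formula gives
$$|F(z)-\nabla F(y)\cdot(z-y)|\le\rho^{1-s}\Big(\sum_{l\ne s}b_l\rho^l+\rho^\beta\Big)\le\frac{\kappa b_s\rho}8 .$$
Let $\zeta\perp v$ with $|\zeta|\le\kappa\rho/4$. At the two points $y+\zeta\pm\rho v/2$, the linear term has opposite signs and modulus at least $\kappa b_s\rho/4$. Thus $F$ has a zero in the ball $B(y,\rho)$ on every line parallel to $v$ that passes within $\kappa\rho/4$ of $y$.

On the other hand, $\partial_v^qG$ never vanishes, by (G.2) and (4.1). By Rolle's theorem, $F$ has at most $p$ zeros on each line parallel to $v$.

There are boundedly many possible triples $(\rho,s,v)$. Consider points $y$ that share one triple and have mutual distances greater than $2\rho$. Their projections on $v^\perp$ are the centres of discs of radius $\kappa\rho/4$. These discs lie in a bounded set and overlap at most $p$ times. So there are at most $C\rho^{1-d}$ such points (at most $p$ if $d=1$). For a maximal family, the closed balls of radius $2\rho$ cover all points with this triple, and each ball meets at most $C$ cubes of side $t$. $\square$

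Put $H_j=\sum_{i=0}^j2^{id_*}$, so that $H_j\ge j+1$. The next lemma is an analogue of Dudley's entropy bound [8] for sets with smooth boundaries. Here the boundaries may be singular.

**Lemma 2** *For each $j\ge0$ there is a family $\mathcal S_j$ of at most $e^{CH_j}$ Borel subsets of $U$ such that every $G\in\mathcal G$ admits $S_j\in\mathcal S_j$ with*
$$U\cap\{|G|>C_2\tau_j\}\subset S_j\subset\{|G|>\tau_j\}.\tag{4.2}$$
*For these sets,*
$$c\,G^2\le\sum_{j\ge0}\tau_j^2\,\mathbf 1_{S_j}\le C\,G^2\quad\text{on }U.\tag{4.3}$$

**Proof.** Let $\Delta$ be an active cube of side $2^{-i}$ with lower corner $u_\Delta$. Write the Taylor polynomial of $G$ at $u_\Delta$, of degree $p$, in the variable $2^i(u-u_\Delta)$. Round its coefficients to multiples of $\tau_i$. The resulting polynomial $P_\Delta$ satisfies $|G-P_\Delta|\le C_1\tau_i$ on $\Delta$.

For $i=0$ there are boundedly many possibilities for $P_\Delta$, by (G.1). For $i\ge1$, the polynomial $P_\Delta$ differs from that of the parent cube by at most $C\tau_i$ on $\Delta$. Given the parent's polynomial, there are again boundedly many possibilities, because all norms on polynomials of degree at most $p$ are equivalent.

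List the active cubes of generations $0,\dots,j$ in order. Record which cubes of generation $0$ are active and, for each listed cube, its polynomial and which of its children are active. By Lemma 1, this record is a word of length at most $CH_j$ over an alphabet of bounded size. It determines the set
$$S_j=U\setminus\bigcup_\Delta\{u\in\Delta:\ |P_\Delta(u)|\le(C_1+1)\tau_j\},$$
where the union is over the active cubes of generation $j$. This set satisfies (4.2) with $C_2=2C_1+1$.

The upper bound in (4.3) follows by summing $\tau_j^2$ over $\tau_j<|G(u)|$. For the lower bound, suppose $G(u)\ne0$ and take the least $j$ with $|G(u)|>C_2\tau_j$. Then $u\in S_j$ and $|G(u)|\le\max(A,2^\beta C_2)\tau_j$. $\square$

### 4.2. Proof of Theorem 4.1

*Step 1: the variable $\xi$.* For a Borel set $S$, the binomial moment generating function gives $\mathbb Ee^{-N\mu_N(S)}\le e^{-N\mu(S)/2}$. Hence
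$$\mathbb P\big(N\mu(S)/2-N\mu_N(S)>u\big)\le e^{-u}.$$
Consider all sets $S=z+2^{-i}S'$ with $i,j\ge0$, $z\in2^{-i}\mathbb Z^d\cap I$ and $S'\in\mathcal S_j$. Let $\xi$ be the supremum, over all these choices, of
$$\big[N\mu(S)/2-N\mu_N(S)-C_3(H_j+i)\big]_+ .$$
For given $(i,j)$ there are at most $3^d2^{id}e^{CH_j}$ choices. Since $H_j\ge j+1$, a union bound gives $\mathbb P(\xi>u)\le e^{-u}$ when $C_3$ is large enough. Using also $\mu(S)\le1$, every such set satisfies
$$\mu(S)\le2\mu_N(S)+C\min(1,H_j/N)+C(i+\xi)/N.\tag{4.4}$$

*Step 2: localization.* Let $g\in\Sigma$ satisfy $\int g^2d\mu_N\le\varepsilon^2$ and $\partial^kg(x)>0$. We use a local scale of the kind introduced by Fefferman and Phong [11]:
$$r=\max_{0\le l\le p}\|D^lg(x)\|^{1/(\beta-l)}\in(0,1].$$
Let the maximum be attained at $l=q$. For $|y-x|\le\vartheta r$ and $l\le p$, Taylor's formula gives
$$\|D^lg(y)-D^lg(x)\|\le(e^\vartheta-1+\vartheta^{\beta-l})\,r^{\beta-l}\le\tfrac\kappa2\,r^{\beta-l}.\tag{4.5}$$

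Choose $h=2^{-i}$ with $\vartheta r/(8\sqrt d)<h\le\vartheta r/(4\sqrt d)$. Choose $z\in h\mathbb Z^d\cap I$ with $x\in z+h[-\frac12,\frac12]^d$. The cube $z+h[-2,2]^d$ lies within distance $\vartheta r$ of $x$. By (4.5), the function
$$G(u)=h^{-\beta}g(z+hu)$$
belongs to $\mathcal G$, with $T=h^{q-\beta}D^qg(x)$.

*Step 3: comparison of norms.* Let $Q=z+hU$. Apply (4.4) to the sets $z+hS_j$ of Lemma 2, multiply by $h^{2\beta}\tau_j^2$, and sum over $j$. By (4.3),
$$\int_Qg^2\,d\mu\le C\int_Qg^2\,d\mu_N+Ch^{2\beta}\Big(\sum_{j\ge0}2^{-2j\beta}\min(1,H_j/N)+\frac{i+\xi}N\Big).$$
The series is at most $Cv_N$. For $d_*<2\beta$ this holds because $\sum2^{-2j\beta}H_j<\infty$. Otherwise, use $H_j\le C2^{jd_*}$ and split the sum where $2^{jd_*}$ passes $N$. Also $ih^{2\beta}\le C$ and $1/N\le v_N$. Therefore
$$\int_Qg^2\,d\mu\le C(\varepsilon^2+v_N+\xi/N).\tag{4.6}$$

*Step 4: truncation.* Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(-1,1)^d$ and equal to $1$ near $[-\frac12,\frac12]^d$. Put
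$$\tilde g(y)=\chi\big((y-z)/h\big)\,g(y)=h^\beta(\chi G)\big((y-z)/h\big).$$
By (G.1) and $h\le1$, we have $\|\tilde g\|_\beta\le C$. Moreover $\partial^k\tilde g(x)=\partial^kg(x)$ and $\tilde g^2\le g^2\mathbf 1_Q$. By (4.6), for a large enough $C$ the function $\tilde g/C$ is admissible in the definition of $\omega^{(k)}_\mu(x,(\varepsilon^2+v_N+\xi/N)^{1/2})$. Take the supremum over $g$. $\square$

### 4.3. Proofs of Theorems 2.1 and 2.2

**Lemma 3** *Assume (F.1–3) and $n\le N\le\infty$. Fix $x\in I$ and $\varepsilon>0$, and put $w=w_{x,\varepsilon}$ and $\hat\omega=\omega^{(k)}_{\mu_N}(x,\varepsilon)$. For $u\ge0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nw(X_i)Y_i-\partial^km(x)\Big|>\hat\omega\Big(4+\frac u{n\varepsilon^2}\Big)\ \Big|\ \mu_N\Big)\le2e^{-u}.$$

**Proof.** Write $\|\cdot\|_2$ for the norm of $L^2(\mu_N)$. We first show that
$$B_x(w)\le\hat\omega,\qquad\|w\|_2\le\hat\omega/\varepsilon,\qquad|w|\le\hat\omega/\varepsilon^2\quad\mu_N\text{-a.e.}\tag{4.7}$$

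Give $C^\beta\times L^2(\mu_N)$ the norm $\max(\|g\|_\beta,\|f\|_2/\varepsilon)$. On the subspace of pairs $(g,g)$, the functional $\partial^kg(x)$ has norm $\hat\omega$. By the Hahn–Banach theorem it extends to a functional $L(g)+\int w_0f\,d\mu_N$ with $\|L\|+\varepsilon\|w_0\|_2=\hat\omega$. Since $B_x(w_0)=\|L\|$, the minimum of (1.3) is at most $\hat\omega^2$. This gives the first two bounds.

For the third, suppose that $E=\{\varepsilon^2|w|>B_x(w)\}$ has positive measure. Replacing $w$ by $w-t\,\mathrm{sign}(w)\mathbf 1_E$, $t>0$, increases $B_x$ by at most $t\mu_N(E)$. It therefore changes (1.3) by at most
$$2t\int_E\big(B_x(w)-\varepsilon^2|w|\big)\,d\mu_N+O(t^2).$$
This is negative for small $t$, a contradiction. Thus (4.7) holds.

Now let $t=\pm\varepsilon^2/\hat\omega$ and $f=twm+t^2w^2/2$. Then $|f|\le\frac32|tw|\le\frac32$, so $e^f\le1+f+f^2$. For finite $N$, conditionally on $\mu_N$, the points $X_1,\dots,X_n$ are a sample without replacement from the $N$ covariates. By Hoeffding [15, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. For $N=\infty$ the sample is already i.i.d. In both cases, (F.3) and (4.7) give
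$$\mathbb E\Big[e^{t\sum_{i\le n}w(X_i)Y_i}\,\Big|\,\mu_N\Big]\le\Big(\int e^f\,d\mu_N\Big)^n\le\exp\Big(nt\int wm\,d\mu_N+3n\varepsilon^2\Big).$$
Apply Markov's inequality for both signs of $t$, and use $|\int wm\,d\mu_N-\partial^km(x)|\le\hat\omega$. $\square$

**Proof of Theorem 2.2.** Every $g\in\Sigma$ satisfies $|\partial^kg(x)-\partial^kg(\bar x)|\le1/n$. So passing from $\bar x$ to $x$ changes both $\partial^km$ and the modulus by at most $1/n$. By (1.2) this error is absorbed in the constants, and it suffices to treat grid points.

For $\varepsilon=n^{-1/2}$, Lemma 3 bounds the conditional expected error by $6\hat\omega$. Since $N\ge n$, Theorem 4.1 and (1.2) give
$$\hat\omega\le C(1+\xi)^{1/2}\,\omega_\mu^{(k)}\big(x,(n^{-1}+v_N)^{1/2}\big).$$
Taking expectations proves (2.3).

For $\varepsilon=\varepsilon_n$, apply Lemma 3 at each grid point with $u=(C_0+2)\log n$. With probability at least $1-2n^{-2}$, the error at every grid point is at most $(C_0+6)\hat\omega$. With probability at least $1-n^{-2}$ we have $\xi\le2\log n$, and then $\xi/N\le2\varepsilon_n^2$. Theorem 4.1 and (1.2) now give (2.4). The almost sure statement follows from the Borel–Cantelli lemma. $\square$

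**Proof of Theorem 2.1.** The upper bounds follow from the same argument with $N=\infty$, where $\hat\omega=\omega_\mu^{(k)}$ and Theorem 4.1 is not needed.

For the lower bound, take $g\in\Sigma$ with $\int g^2d\mu\le1/n$. The laws of the data under $m=g$ and $m=-g$ have Kullback–Leibler divergence $K=2n\int g^2d\mu\le2$. Every test between two laws with divergence $K$ has maximal error probability at least $e^{-K}/4$ [24, Theorem 2.2]. Hence $R_n^{(k)}(\mu,x)\ge e^{-2}\,\partial^kg(x)/4$. Take the supremum over $g$. $\square$

### 4.4. Proof of Theorem 3.1

Write points of $\mathbb R^d$ as $(u,y)\in\mathbb R^{d-1}\times\mathbb R$. Put
$$R=n^{-\gamma/\alpha},\qquad\delta=n^{\gamma-1/2},\qquad s=\delta^{1/\beta}.$$
The definition (3.1) of $\gamma$ gives
$$\delta R^\alpha=n^{-1/2},\qquad(R/s)^{d-1}=n^{a+2\gamma}\ge\delta^2nN.\tag{4.8}$$
In particular $\delta<s<R\to0$. Let $u_1,\dots,u_J$ enumerate $s\{1,\dots,\lfloor R/s\rfloor\}^{d-1}$. For large $n$ we have $\delta^2nN\le2J$.

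Site $j$ consists of the lower point $(u_j,0)$ and the upper point $(u_j,\delta)$. For $\theta\in\{-1,0,1\}^J$, let $\nu_\theta$ give mass $1/2$ to the point $(0,\delta)$ and mass $1/(2J)$ to each site. The mass of site $j$ is placed as follows:

- on the upper point if $\theta_j=1$;
- on the lower point if $\theta_j=-1$;
- equally on both points if $\theta_j=0$.

Our prior makes the $\theta_j$ independent, with probabilities $\frac14,\frac12,\frac14$ for $-1,0,1$. Call $\theta$ *good* if at least $J/4$ of its coordinates vanish. By Chebyshev's inequality, $\theta$ is good with probability at least $1-4/J$.

Fix $b\in(0,1]$ and a smooth $\chi_b$ supported in $B(0,b)$ and equal to $1$ on $B(0,b/2)$. For large $n$, all atoms of $\nu_\theta$ lie in $B(0,b/2)$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^{d-1}$ with $\varphi(0)=1$. Define
$$g_\theta(u,y)=c_b\,\chi_b(u,y)\Big[y-\delta+\delta\sum_{j=1}^J\big(\tfrac12-\theta_j\big)\,\varphi\Big(\frac{u-u_j}s\Big)\Big].$$
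The bumps have disjoint supports and $\delta=s^\beta$. Hence $g_\theta\in\Sigma$ for a constant $c_b\in(0,1]$ depending only on $b$, $d$ and $\beta$. Note that $g_\theta(0,\delta)=0$ and $g_\theta(0,0)=-c_b\delta$.

**Lemma 4** *For each $b$, all large $n$, and all $\pi,\eta\in(0,1]$, the following hold.*

*(i) If $\theta$ is good and $\mu\ge\pi\nu_\theta$, then $\omega_\mu(0,\varepsilon)\le C\varepsilon/\sqrt\pi$ for all $\varepsilon\ge n^{-1/2}$.*

*(ii) Fix a measurable function $m'$ and a design $\nu'$ with $\nu'(B(0,b))=0$. Draw $\theta$ from the prior and an independent uniform sign $\sigma$. Generate the data under (F.4), with design $(1-\pi)\nu'+\pi\nu_\theta$ and regression function $m=m'+\sigma\eta g_\theta$. Then every function $T$ of the data satisfies*
$$\mathbb P\big(|T-m(0)|\ge\eta c_b\delta\big)\ge(1-\eta)/2.$$

**Proof.** (i) Let $g\in\Sigma$ with $\int g^2d\mu\le\varepsilon^2$. Then $g(0,\delta)^2\le2\varepsilon^2/\pi$. At least $J/4$ sites have $\mu$-mass at least $\pi/(4J)$ on each of their two points. One of them therefore satisfies
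$$g(u_j,0)^2+g(u_j,\delta)^2\le16\varepsilon^2/\pi.$$
By (4.8),
$$\big|g(0,\delta)-g(0,0)-g(u_j,\delta)+g(u_j,0)\big|\le\int_0^\delta|\partial_yg(0,y)-\partial_yg(u_j,y)|\,dy\le\delta|u_j|^\alpha\le Cn^{-1/2}.$$
Together these bounds give $|g(0,0)|\le C\varepsilon/\sqrt\pi$.

(ii) Let $P_\pm$ be the law of the data given $\sigma=\pm1$, with $\theta$ integrated out. For each of the $N$ covariates, record whether it comes from $\nu'$, from the point $(0,\delta)$, or from a site, and from which site. The law of this allocation does not depend on $(\theta,\sigma)$. Given the allocation, the groups of observations are independent under both $P_+$ and $P_-$.

The observations from $\nu'$ and from $(0,\delta)$ have the same law under both signs, since $g_\theta$ vanishes there.

Consider a site $j$ visited exactly once. Put $z=1$ if the upper point is observed and $z=-1$ otherwise. At the observed point,
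$$g_\theta=\tfrac12c_b\delta\,(z-2\theta_j).$$
Given $z$, the values $\theta_j=0$ and $\theta_j=z$ are the only possible ones, and they are equally likely. So $z-2\theta_j$ is a uniform sign given $z$. Such a site also has the same law under both signs.

At a site visited more than once, condition on $\theta_j$ and on the covariates, whose joint law does not depend on $\sigma$. Changing $\sigma$ moves the mean of each response by $\eta c_b\delta$ in absolute value. By convexity, the site contributes at most $\eta^2\delta^2/2$ per response to the Kullback–Leibler divergence. The expected number of indices $i\le n$ that share a site with another covariate is at most $nN/J$. Hence
$$\mathrm{KL}(P_+,P_-)\le\frac{\eta^2\delta^2nN}{2J}\le\eta^2.$$
By Pinsker's inequality, the total variation distance is at most $\eta$. The two possible values of $m(0)$ differ by $2\eta c_b\delta$, and the claim follows. $\square$

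**Proof of Theorem 3.1 (i).** Apply Lemma 4 with $b=\pi=1$, $m'=0$ and $\eta=1/4$. The error probability, averaged over the prior, is at least $3/8$. For large $n$ we have $4/J\le1/8$. So there are a good $\theta$ and a sign $\sigma$ for which $|T_n-m(0)|\ge c\,\delta$ with probability at least $1/4$. For the design $\mu=\nu_\theta$, Lemma 4 (i) gives $\omega_\mu(0,n^{-1/2})\le Cn^{-1/2}=Cn^{-\gamma}\delta$. $\square$

**Proof of Theorem 3.1 (ii).** We superpose the construction along a sequence $n_1<n_2<\cdots$. Objects of stage $l$ carry the index $l$. Put $\eta_l=2^{-l}$ and $b_1=\pi_1=1/2$. Given $b_l$ and $\pi_l$, choose $n_l$ so large that Lemma 4 applies with $b=b_l$, and that
$$4/J_l\le2^{-l},\qquad\eta_l\,c_{b_l}\sqrt{\pi_l}\ge1/\log n_l.\tag{4.9}$$
Then put $b_{l+1}=\delta_l/2$ and $\pi_{l+1}=2^{-l}\pi_l/N_l$. The ball $B(0,b_{l+1})$ contains no atom of stages $1,\dots,l$. Also $N_l\sum_{i>l}\pi_i\le2^{-l}$ and $\sum_l\pi_l<1$.

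Draw the parameters $(\theta^l,\sigma_l)$ of the different stages independently. Let $\mu$ be $\sum_l\pi_l\nu^l_{\theta^l}$, with the remaining mass placed at $(1,\dots,1)$. Let
$$m=\sum_l\sigma_l\,\eta_l\,g^l_{\theta^l}.$$
Then $m\in\Sigma$, and $0$ lies in the support of $\mu$. Define the events
$$E_l=\{|T_{n_l}-m(0)|\ge\eta_l\,c_{b_l}\delta_l\}.$$

Condition on all parameters except those of stage $l$. Removing the later stages from $\mu$ and renormalizing changes the law of the data at time $n_l$ by at most $2^{-l}$ in total variation. The resulting model has the form treated in Lemma 4 (ii). Therefore
$$\mathbb P(E_l)\ge(1-\eta_l)/2-2^{-l}.$$
By the reverse Fatou lemma, infinitely many $E_l$ occur with probability at least $1/2$.

By (4.9) and the Borel–Cantelli lemma, almost surely all but finitely many $\theta^l$ are good. Fubini's theorem yields one choice of all the parameters with this property, under which infinitely many $E_l$ occur with probability at least $1/2$. Fix the corresponding $\mu$ and $m$. For large $l$, on the event $E_l$, Lemma 4 (i) and (4.9) give
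$$\frac{|T_{n_l}-m(0)|}{\omega_\mu(0,\varepsilon_{n_l})}\ge c\,\eta_l\,c_{b_l}\sqrt{\pi_l}\,\frac{\delta_l}{\varepsilon_{n_l}}\ge\frac{c\,n_l^\gamma}{(\log n_l)^{3/2}}.\qquad\square$$

### 4.5. Proofs of Theorem 3.2 and Corollary 3.1

Condition (b) says that $d_*\le2a\beta$. Under this condition $v_N\le C/n$, unless $a=1$ and $d_*=2\beta$, in which case $v_N=\varepsilon_n^2$. In both cases $v_N\le C\varepsilon_n^2$, so (2.4) and (1.2) give (a), together with the statement on derivatives. If (b) fails, Theorem 3.1 (ii) with $T_n=\hat m_n(0)$ rules out (a). This proves Theorem 3.2.

By (2.1), (2.3) and (1.2), we have $\Pi_n\le C(1+nv_N)^{1/2}$. This gives all the upper bounds in Corollary 3.1. The lower bound follows from Theorem 3.1 (i) and (2.1). $\square$
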